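\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ind}{Ind}

\title{The minimax regret of episodic reinforcement learning\\ depends on how the initial states are chosen}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which logarithmic factors are necessary in the regret of episodic reinforcement learning with $S$ states, $A$ actions, horizon $H$ and $K$ episodes. When an adversary chooses the initial states adaptively, we prove that the rate $\sqrt{H^3SAK}$ cannot be attained: the minimax regret exceeds it by a factor between $\sqrt{\log S/\log\log S}$ and $\sqrt{\log S}$. When the initial states are fixed in advance, the rate is attained up to a universal constant. Both statements hold as soon as $K\ge SAH\log^4(SAH)$.
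\end{abstract}

\section{Introduction}

The literature on episodic Markov decision processes (MDPs) follows two conventions about where an episode starts. In the first, the initial states are constant, drawn at random, or otherwise fixed before the interaction. We call them \emph{oblivious}. \citet{dom21} proved that every learner then suffers a worst-case regret of order at least $\sqrt{H^3SAK}$ once $K\ge SAH$. \citet{zha24} matched this bound for all such $K$, up to a factor $\log^{5/2}(SAHK)$. Recently, \citet{zam26} removed the logarithmic factors for sufficiently large $K$.

In the second convention, an adversary picks each initial state after seeing the previous episodes. We call such initial states \emph{adaptive}. The analyses of UCBVI \citep{aza17}, of optimistic Q-learning \citep{jin18} and of EQO \citep{lee25} allow this, because their confidence bounds hold at all states simultaneously. They pay logarithmic factors in $S$, $A$, $H$ and $K$. The only lower bound we know for this protocol is the one inherited from the oblivious case.

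Two questions have thus remained open, to our knowledge. Can the rate $\sqrt{H^3SAK}$ be attained with adaptive initial states? And with oblivious ones, can it be attained without a number of episodes polynomially larger than $SAH$? Obstacles to logarithm-free regret have been found in neighbouring problems: in adversarial bandits, where the adversary controls the losses \citep{bac26}, and in horizon-free learning, where the target rate is $\sqrt{SAK}$ \citep{hf26}. Here the MDP is fixed, and the adversary only names one of its states in each episode.

\paragraph{Contributions.}
The answer to the first question is no. We prove a lower bound of order $\sqrt{H^3SAK\log S/\log\log S}$ for adaptive initial states, which persists however large $K$ is. We also give an algorithm with regret of order $\sqrt{H^3SAK\log S}$, so no logarithm of $A$, $H$ or $K$ is needed in the leading term. The answer to the second question is yes. With oblivious initial states, the same algorithm, tuned differently, has regret of order $\sqrt{H^3SAK}$ for all $K\ge SAH\log^4(SAH)$.

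The two protocols differ for a simple reason. To save the logarithms, a learner must stop exploring an action once it has received its share of the budget, and so must occasionally miss a good action. An oblivious initial state suffers the average consequence of these misses. An adaptive adversary can instead move to a state from which the only good actions within reach are missed ones. The difficulty in the lower bound is to do this with at most $S$ states, all built in advance, and without revealing where the missed actions are.

Our upper bound builds on several earlier ideas. The exploration rate is of the kind introduced with MOSS by \citet{aud09}. We bound the expected amount by which an index underestimates, as \citet{bub13} and \citet{men17} do for bandits. MOSS-type bonuses that depend on estimated variances, and the weighting of underestimation by occupancy measures, are due to \citet{zam26}; see also the quasi-optimism of \citet{lee25}. We use the monotonicity argument of \citet{zha21} and the union bound over update schedules of \citet{zha24}. What we add is a lower envelope of the value estimates whose higher moments can be controlled at every initial state. We also apply the union bound only to a quantity whose variance is bounded by the regret itself, which keeps its cost out of the leading term.

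Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:algo} describes the algorithm and states Theorems~\ref{th:upper} and~\ref{th:lower}, whose proofs occupy Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:conclusion} lists the remaining gaps, and Appendix~\ref{app} contains three lemmas.

\section{Notation and Setting}\label{sec:setting}

\paragraph{Episodic MDPs.}
There are $S$ states, $A\ge2$ actions and $H$ steps per episode. We write $z=(h,s,a)$ for a step--state--action triple, and $N=SAH$ for the number of triples. Playing $z$ produces an \emph{outcome} $(r,s')$, made of a reward in $[0,1]$ and a next state. It is drawn from an unknown law $P_z$, independently of the past. For a function $f$ of the outcome, $P_zf$ and $\Var_z(f)$ denote its mean and variance. The optimal values satisfy $V^\star_{H+1}=0$ and
\[
V_h^\star(s)=\max_a P_{(h,s,a)}f_h^\star,\qquad\text{where } f_h^\star(r,s')=r+V^\star_{h+1}(s').
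\]
We fix a deterministic optimal policy $\pi^\star$.

\paragraph{Regret.}
The learner knows $S,A,H,K$. In episode $k$, it starts from $s_{k,1}$, visits the triples $z_{k,h}=(h,s_{k,h},a_{k,h})$ and collects the rewards $r_{k,h}$. Its expected regret is
\[
R_K=\E\sum_{k=1}^K\Big(V_1^\star(s_{k,1})-\sum_{h=1}^H r_{k,h}\Big).
\]
The initial states are \emph{oblivious} if the whole sequence is drawn before the interaction starts. They are \emph{adaptive} if $s_{k,1}$ may depend on the MDP, on the first $k-1$ trajectories and on private randomness. We write $\mathcal R^{\rm obl}_K$ and $\mathcal R^{\rm ad}_K$ for the two minimax regrets, where the supremum is over the MDP and the rule that generates the initial states.

For the lower bounds only, we assume that
\begin{equation}\label{eq:assumption}
S\ge S_0\qquad\text{and}\qquad H\ge 6\lceil\log_A S\rceil,
\end{equation}
where $S_0$ is a universal constant. A condition of the second kind is also used by \citet{dom21}: it leaves the learner time to steer to any state. Under~\eqref{eq:assumption}, their construction gives
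\begin{equation}\label{eq:known}
\mathcal R^{\rm obl}_K\ge c\sqrt{H^3SAK}\qquad\text{for all }K\ge SAH,
\end{equation}
as we recall at the end of Section~\ref{sec:lower}. Throughout, $c$ and $C$ denote positive universal constants.

\section{The MOSS-VI Algorithm}\label{sec:algo}

The algorithm divides all rewards by $H$, so that all values lie in $[0,1]$. The visits to each triple $z$ are split into batches. For $n$ a power of two, the \emph{batch of size $n$} consists of the visits numbered $n,\dots,2n-1$. We denote its empirical measure by $\hP_{z,n}$, and set $\hv_{z,n}(f)=\hP_{z,n}(f-\hP_{z,n}f)^2$.

Let $\iota=2\log(NK)$. For a parameter $q\ge1$, the exploration function is
\begin{equation}\label{eq:g}
g(m)=\min\Big\{\iota,\ q\log\Big(e+\frac{K}{Nm}\Big)\Big\},\qquad g(0)=\iota.
\end{equation}
With $\Phi(m)=\sqrt{m\,g(m)}$, the index of a function $f$ on a batch is
\begin{equation}\label{eq:index}
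\Ind_{z,n}(f)=\hP_{z,n}f+\frac{2\Phi\big(n\hv_{z,n}(f)\big)+4\iota}{n}.
\end{equation}

\begin{center}\fbox{\begin{minipage}{14cm}
\textbf{Parameters:} the number of episodes $K$ and a real number $q\ge1$.

\smallskip
\textbf{For} $k=1$ to $K$, set $V_{k,H+1}=0$ and \textbf{do}
\begin{enumerate}
\item For $h=H,\dots,1$, let $f_{k,h}(r,s')=r+V_{k,h+1}(s')$. For each $z=(h,s,a)$, compute
\[
Q_k(z)=\min\Big\{\frac{H-h+1}{H},\ \Ind_{z,n}(f_{k,h})\Big\},
\]
where $n$ is the size of the largest completed batch of $z$. The index is $+\infty$ if there is none. Set $V_{k,h}(s)=\max_aQ_k(h,s,a)$.
\item Play episode $k$ greedily with respect to $Q_k$.
\end{enumerate}
\end{minipage}}\end{center}

The variances met along an episode sum to at most one on average. Hence $K/N$ is the share of variance available to each triple, and $g$ falls to order $q$ once a triple has accumulated that share.

\begin{theorem}[Upper bounds]\label{th:upper}
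Let $K\ge1$, and consider any MDP. With oblivious initial states and $q=1$, MOSS-VI satisfies
\begin{equation}\label{eq:obl}
R_K\le135\sqrt{H^3SAK}+850\,H^2SA\log^2(SAHK).
\end{equation}
With adaptive initial states and $q=\log(eS)$, it satisfies
\begin{equation}\label{eq:ad}
R_K\le161\sqrt{H^3SAK\log(eS)}+850\,H^2SA\log^2(SAHK).
\end{equation}
\end{theorem}

\begin{theorem}[Lower bound for adaptive initial states]\label{th:lower}
Assume~\eqref{eq:assumption} and $K\ge SAH\log S$. For every learner, there exist an MDP and a deterministic adaptive rule for the initial states such that
\[
R_K\ge c\sqrt{H^3SAK\,\frac{\log S}{\log\log S}}.
\]
This holds even if the rewards are deterministic and known to the learner.
\end{theorem}

If $K\ge N\log^4N$, then $\log(NK)=2\log N+\log(K/N)\le6(K/N)^{1/4}$. The second terms in~\eqref{eq:obl} and~\eqref{eq:ad} are then at most $C\sqrt{H^3SAK}$. Together with~\eqref{eq:known}, this gives the following.

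\begin{corollary}
Under~\eqref{eq:assumption}, for all $K\ge SAH\log^4(SAH)$,
\[
c\le\frac{\mathcal R_K^{\rm obl}}{\sqrt{H^3SAK}}\le C
\qquad\text{and}\qquad
c\sqrt{\frac{\log S}{\log\log S}}\le\frac{\mathcal R_K^{\rm ad}}{\sqrt{H^3SAK}}\le C\sqrt{\log S}.
\]
\end{corollary}

\section{Proof of Theorem~\ref{th:upper}}\label{sec:upper}

In this section, rewards and values are divided by $H$. For each triple we draw in advance a table of independent outcomes, and the $i$-th visit reads the $i$-th entry. This does not change the law of the interaction. It defines $\hP_{z,n}$ for every $n$ in the set $\cN$ of powers of two in $[1,K]$, whether or not the batch is ever completed. Let $J=|\cN|$. Since $N\ge2$, we have $1\le J\le\min\{K,\iota\}$ and $\log(K+1)\le\iota/2$.

\paragraph{Decomposition of the regret.}
Define the surplus $\beta_{k,h}=Q_k(z_{k,h})-P_{z_{k,h}}f_{k,h}$. Because the policy is greedy, this is the conditional mean of $V_{k,h}(s_{k,h})-r_{k,h}-V_{k,h+1}(s_{k,h+1})$. Summing over $h$ and $k$ gives
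\begin{equation}\label{eq:identity}
\frac{R_K}{H}=\E\sum_k(V_1^\star-V_{k,1})(s_{k,1})+\E\sum_{k,h}\beta_{k,h},
\end{equation}
and therefore
\begin{equation}\label{eq:decomp}
\frac{R_K}{H}\le\underbrace{\E\sum_k(V_1^\star-V_{k,1})_+(s_{k,1})}_{\cU}+\underbrace{\E\sum_{k,h}(\beta_{k,h})_+}_{\cB}.
\end{equation}
Only the bound on $\cU$ will depend on the protocol.

\paragraph{Step 1: Upper-bounding $\cU$.}
We build a function that lies below the value estimates of every episode, and then bound the moments of its distance to $V^\star$.

\medskip\noindent\textbf{Step 1.1: A lower envelope.}
Set $W_{H+1}=0$ and proceed backwards. For $z=(h,s,\pi_h^\star(s))$, let $f(r,s')=r+W_{h+1}(s')$ and $v_z=\Var_z(f)$. Let $\xi_z\ge0$ and $\cE_z$ be the random variable and the event that Lemma~\ref{lem:deviation} associates with $f$ and the table of $z$. Define
\begin{equation}\label{eq:W}
W_h(s)=\Big(P_zf-\sqrt{N/K}\;v_z\xi_z\Big)_+.
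\end{equation}
By induction, $0\le W_h\le V_h^\star$, and $W_h$ depends only on the tables of steps $h,\dots,H$. In particular, $f$ takes values in $[0,1]$ and is independent of the table of $z$. The lemma therefore applies conditionally on the tables of the later steps.

The intersection $\cE$ of these $SH$ events satisfies $\P(\cE^c)\le4SHJe^{-\iota}\le1/K$. We claim that
\begin{equation}\label{eq:floor}
\text{on }\cE,\qquad V_{k,h}\ge W_h\quad\text{for all $k$ and $h$.}
\end{equation}
Indeed, suppose that $V_{k,h+1}\ge W_{h+1}$. Then $f\le f_{k,h}\le1$. As indices are nonnegative, Lemma~\ref{lem:deviation} gives $\Ind_{z,n}(f_{k,h})\ge W_h(s)$ for every $n\in\cN$. Also $W_h(s)\le(H-h+1)/H$, so $V_{k,h}(s)\ge Q_k(z)\ge W_h(s)$.

\medskip\noindent\textbf{Step 1.2: Moments of the deficit.}
Let $d_s(z)$ be the probability that $\pi^\star$, started from $s$, visits $z$. Unrolling~\eqref{eq:W} gives
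\begin{equation}\label{eq:Y}
V_1^\star(s)-W_1(s)\le\sqrt{N/K}\;Y_s,\qquad\text{where } Y_s=\sum_zd_s(z)v_z\xi_z.
\end{equation}
Fix the tables, and run an independent episode of $\pi^\star$ from $s$. By~\eqref{eq:W}, the process $\sum_{j<h}r_j+W_h(s_h)$ is a submartingale with values in $[0,1]$. Lemma~\ref{lem:variance} thus shows that $\sum_zd_s(z)v_z\le1$ for every value of the tables.

We apply Jensen's inequality with these weights. We then condition on the tables of the steps after $z$, which determine $v_z$, and use Lemma~\ref{lem:deviation}:
\begin{equation}\label{eq:moment}
\E[Y_s^q]\le\sum_zd_s(z)\,\E[v_z\xi_z^q]\le(10\sqrt q)^q\,\E\sum_zd_s(z)v_z\le(10\sqrt q)^q.
\end{equation}

\medskip\noindent\textbf{Step 1.3: The two protocols.}
The event $\cE^c$ contributes at most $1$ to $\cU$. By~\eqref{eq:floor} and~\eqref{eq:Y},
\[
\cU\le1+\sqrt{N/K}\sum_k\E[Y_{s_{k,1}}].
\]
An oblivious $s_{k,1}$ is independent of the tables, so~\eqref{eq:moment} gives $\E[Y_{s_{k,1}}]\le10\sqrt q$. For an adaptive one,
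\[
\E[Y_{s_{k,1}}]\le\E\max_sY_s\le\Big(\sum_s\E[Y_s^q]\Big)^{1/q}\le10S^{1/q}\sqrt q.
\]
Hence
\begin{equation}\label{eq:U}
\cU\le1+10\sqrt{qNK}\quad\text{(oblivious)},\qquad \cU\le1+10S^{1/q}\sqrt{qNK}\quad\text{(adaptive)}.
\end{equation}

\paragraph{Step 2: Upper-bounding $\cB$.}
Let $\eta=1/24$ and $D_{k,h}=f_{k,h}-f_h^\star$, which takes values in $[-1,1]$. For a triple $z$ of step $h$, write $\bar D_{k,z}=D_{k,h}-P_zD_{k,h}$, and define
\begin{align*}
\Gamma_{z,n}&=n\big|(\hP_{z,n}-P_z)f_h^\star\big|+2\Phi\big(n\hv_{z,n}(f_h^\star)\big),\\
X_{z,n}&=\max_{k\le K}\ n\Big(\hP_{z,n}\big(\bar D_{k,z}+\eta\bar D_{k,z}^2\big)-3\eta\Var_z(D_{k,h})\Big)_+.
\end{align*}
The triangle inequality for standard deviations and Lemma~\ref{lem:phi}(ii) give
\[
2\Phi\big(n\hv_{z,n}(f_{k,h})\big)-2\Phi\big(n\hv_{z,n}(f_h^\star)\big)
\le2\sqrt{\iota n\hP_{z,n}\bar D_{k,z}^2}\le\eta n\hP_{z,n}\bar D_{k,z}^2+24\iota.
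\]
So, if $z=z_{k,h}$ and $Q_k(z)$ uses the batch of size $n$,
\[
(\beta_{k,h})_+\le\frac{\Gamma_{z,n}+X_{z,n}+28\iota}{n}+\frac18\Var_z(D_{k,h}).
\]
The first visit to a triple has surplus at most $1$, and the batch of size $n$ is used for at most $2n$ visits. Let $\nu_z$ be the total number of visits to $z$. Then
\begin{equation}\label{eq:Bsplit}
\cB\le57N\iota^2+2\underbrace{\E\sum_{z}\sum_{n\in\cN}\ind_{\{n\le\nu_z\}}\Gamma_{z,n}}_{B_1}
+2\underbrace{\E\sum_z\sum_{n\in\cN}X_{z,n}}_{B_2}
+\frac18\underbrace{\E\sum_{k,h}\Var_{z_{k,h}}(D_{k,h})}_{B_3}.
\end{equation}

\medskip\noindent\textbf{Step 2.1: Upper-bounding $B_1$.}
Let $v_z^\star=\Var_z(f_h^\star)$. Jensen's inequality and Lemma~\ref{lem:phi}(i) give
\[
\E[\Gamma_{z,n}]\le\sqrt{nv_z^\star}+2\Phi(nv_z^\star)\le3\Phi(nv_z^\star).
\]
Whether an $n$-th visit to $z$ occurs is decided before the $n$-th entry of its table is read, and the batch of size $n$ starts with that entry. Thus $\{n\le\nu_z\}$ is independent of $\Gamma_{z,n}$. By Lemma~\ref{lem:phi}(iii),
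\[
B_1\le3\sqrt q\;\E\sum_z\Big(6.6\sqrt{\nu_zv_z^\star}+3.2\sqrt{K/N}\Big).
\]
Within each episode, $\sum_{j<h}r_{k,j}+V_h^\star(s_{k,h})$ is a supermartingale with values in $[0,1]$. Lemma~\ref{lem:variance} yields $\E\sum_z\nu_zv_z^\star\le K$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:B1}
B_1\le30\sqrt{qNK}.
\end{equation}

\medskip\noindent\textbf{Step 2.2: Upper-bounding $B_2$.}
The function $D_{k,h}$ depends on the tables of step $h$ only through the times at which batches are completed. Following \citet{zha24}, we take a union bound over these times.

A \emph{schedule} is an array $\omega=(\omega_{z,n})$ with entries in $\{1,\dots,K,\infty\}$. There are $(K+1)^{NJ}$ schedules. For a fixed $\omega$, define $D^\omega_{k,h}$ and $X^\omega_{z,n}$ by running the backward recursion of episode $k$ with, at each triple, the largest batch such that $\omega_{z,n}\le k$. The actual run corresponds to one of the schedules. For a fixed $\omega$, the function $D^\omega_{k,h}$ depends only on the tables of the steps after $h$.

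For $|y|\le1/12$, the inequality $e^u\le1+u+u^2$ at $u=y+y^2$ gives $e^{y+y^2}\le1+y+3y^2$. Hence every function $\bar D$ with $P_z\bar D=0$ and $|\bar D|\le2$ satisfies
\[
P_z\exp\big(\eta(\bar D+\eta\bar D^2)\big)\le\exp\big(3\eta^2\Var_z(\bar D)\big).
\]
Condition on the tables of the steps after $h$. Bounding the maximum by a sum, we see that each variable $\exp(\eta X^\omega_{z,n})$ of step $h$ has mean at most $K+1$. These variables are conditionally independent, because the batches are disjoint. Integrating out the tables of steps $1,2,\dots,H$ in turn, we get $\E\exp(\eta\sum_{z,n}X^\omega_{z,n})\le(K+1)^{NJ}$. By Jensen's inequality,
\[
e^{\eta B_2}\le\sum_\omega\E\exp\Big(\eta\sum_{z,n}X^\omega_{z,n}\Big)\le(K+1)^{2NJ},
\]
so that
\begin{equation}\label{eq:B2}
B_2\le48NJ\log(K+1)\le24N\iota^2.
\end{equation}

\medskip\noindent\textbf{Step 2.3: Upper-bounding $B_3$.}
Let $u_{k,h}=(V_{k,h}-V_h^\star)(s_{k,h})$, and let $\mu_{k,h}=P_{z_{k,h}}D_{k,h}$ be the conditional mean of $u_{k,h+1}$. Both lie in $[-1,1]$, and $u_{k,H+1}=0$. The gaps $\Delta_{k,h}=V_h^\star(s_{k,h})-P_{z_{k,h}}f_h^\star$ are nonnegative and satisfy $\E\sum_{k,h}\Delta_{k,h}=R_K/H$. Moreover, $u_{k,h}-\mu_{k,h}=\beta_{k,h}-\Delta_{k,h}$. Therefore
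\[
B_3=\E\sum_{k,h}(u_{k,h+1}^2-\mu_{k,h}^2)\le\E\sum_{k,h}(u_{k,h}^2-\mu_{k,h}^2)\le2\,\E\sum_{k,h}\big(|\beta_{k,h}|+\Delta_{k,h}\big).
\]
Writing $|\beta|=2\beta_+-\beta$ and using~\eqref{eq:identity}, we obtain
\begin{equation}\label{eq:B3}
B_3\le4\cB+2\cU.
\end{equation}

\paragraph{Conclusion of the proof.}
Inequalities~\eqref{eq:Bsplit}--\eqref{eq:B3} give $\cB\le60\sqrt{qNK}+105N\iota^2+\cB/2+\cU/4$. Since $\cB$ is finite, \eqref{eq:decomp} becomes
\[
\frac{R_K}{H}\le120\sqrt{qNK}+840N\log^2(NK)+\frac32\,\cU.
\]
Both claims now follow from~\eqref{eq:U}, because $S^{1/q}\le e$ for $q=\log(eS)$. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{sec:lower}

We first study a stochastic bandit in which an adversary restricts the available arms, as in the sleeping bandits of \citet{kle10}. The adversary retires good arms as evidence accumulates in their favour. It also offers larger and larger sets, so that the few good arms still unnoticed continue to matter. We arrange that it needs only a small family of sets, and then turn each set into an initial state.

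\paragraph{The menu game.}
Let
\[
L=\Big\lfloor\frac{\log S}{4\log\log S}\Big\rfloor,\qquad G=2^L,\qquad b=\lceil\log_2L\rceil,\qquad H'=\lfloor H/3\rfloor.
\]
We take $S_0$ large enough that $L\ge832$ and $G^{2b+4}\le S$. This is possible because
\[
(2b+4)L\log2\le(2\log\log S+6\log2)\frac{\log S}{4\log\log S}.
\]
There are $G$ groups, each with $M=\lfloor S/(2G)\rfloor(A-1)H'$ arms. The total number $n=GM$ of arms satisfies $SAH/48\le n\le SAH$. Set
\[
T=\lfloor K/L\rfloor\ge n,\qquad \eps=\frac1{10}\sqrt{\frac nT}\le\frac1{10},\qquad p=\frac1{8M}.
\]
A random set $\theta$ of \emph{good} arms contains each arm independently with probability $p$. Rewards are Bernoulli, with mean $1/2+\eps$ for good arms and $1/2$ for the others.

In each round $t=0,\dots,LT-1$, the adversary shows a \emph{menu}, which is a set of groups. The learner pulls at most one arm from these groups and observes its reward. Let $O$ be the number of rounds whose menu contains a good arm, and let $O'$ be the number of rounds in which a good arm is pulled. In Steps 1--4 we show that, for every learner,
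\begin{equation}\label{eq:goal}
\E[O-O']\ge LT/64.
\end{equation}

\paragraph{The adversary.}
Let $\Lambda_t(i)$ be the likelihood ratio of arm $i$ before round $t$. It is the product, over the past pulls of $i$, of $1+2\eps$ for each reward $1$ and $1-2\eps$ for each reward $0$. Define
\[
\kappa_t=2^{-t/T},\qquad\tau_t(i)=\min_{0\le u\le t}\frac{\kappa_u}{\Lambda_u(i)}\le1,\qquad w_t(i)=\Lambda_t(i)\tau_t(i)\le\kappa_t.
\]
The adversary draws independent uniform variables $U_i$ on $[0,1]$. The \emph{live} arms at time $t$ form the set
\[
Z_t=\{i\in\theta:U_i\le\tau_t(i)\},
\]
which decreases with $t$. The other good arms are \emph{retired}.

Round $t$ belongs to phase $\ell=\lfloor t/T\rfloor$. In phase $\ell$, the groups are partitioned into consecutive \emph{blocks} of $2^\ell$ groups. We identify a block with its set of arms, and write $I_t(i)$ for the block that contains $i$ in round $t$. In each round the adversary draws a block $I_t$ uniformly, independently of everything else. If $|Z_t\cap I_t|\le b$, the menu consists of the groups of $I_t$ that contain no retired arm. Otherwise the menu is empty.

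\paragraph{Step 1: A change of measure.}
Let $\P_\theta$ be the law of the game given $\theta$. For $B\subseteq\theta$, let $\P_{\theta,B}$ be the law of a modified game in which the arms of $B$ always remain live, but have mean $1/2$. Let $F$ be an event determined by $(U_j)_{j\notin B}$, by $I_0,\dots,I_t$, and by the pulls and rewards before round $t$. Then
\begin{equation}\label{eq:change}
\P_\theta\big(F\cap\{B\subseteq Z_t\}\big)=\E_{\theta,B}\Big[\ind_F\prod_{i\in B}w_t(i)\Big].
\end{equation}
To see this, fix $(U_j)_{j\notin B}$, the blocks, and the learner's random seed. A history of pulls and rewards before round $t$ determines every $\Lambda_t(i)$ and $\tau_t(i)$. If $U_i\le\tau_t(i)$ for all $i\in B$, no arm of $B$ is retired along this history, so the two games show the same menus. The probability of the history in the original game is then $\prod_{i\in B}\Lambda_t(i)$ times its probability in the modified game. Integrating over $(U_i)_{i\in B}$ contributes the factor $\prod_{i\in B}\tau_t(i)$, which proves~\eqref{eq:change}.

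Taking for $F$ the sure event and averaging over $\theta$, we get $\P(B\subseteq Z_t)\le(p\kappa_t)^{|B|}$ for every set $B$ of arms. In phase $\ell$ we have $\kappa_t\le2^{-\ell}$, so a union bound gives, for all $j\ge1$,
\begin{equation}\label{eq:crowd}
\P\big(|Z_t\cap I_t(i)|\ge j\big)\le(2^\ell Mp\kappa_t)^j\le8^{-j}.
\end{equation}

\paragraph{Step 2: Most weights stay close to $\kappa_t$.}
Let $y_t(i)=\log(\kappa_t/w_t(i))\ge0$, $\gamma=(\log2)/T$ and $\zeta_t(i)=\log(\Lambda_t(i)/\Lambda_{t+1}(i))$. The definition of $w_t$ gives
\[
y_0(i)=0,\qquad y_{t+1}(i)=\big(y_t(i)+\zeta_t(i)-\gamma\big)_+.
\]
The increment $\zeta_t(i)$ vanishes unless $i$ is pulled in round $t$. If it is pulled, then $|\zeta_t(i)|\le3\eps$. Given $\theta$ and the past, the mean of $\zeta_t(i)$ is then negative for a good arm, and equals $-\frac12\log(1-4\eps^2)\le3\eps^2$ for any other arm.

Consider $\psi(y)=y_+-1+e^{-y_+}\ge0$. This function is convex, and its derivative $\psi'(y)=1-e^{-y_+}$ is $1$-Lipschitz with values in $[0,1]$. Omitting the index $i$, convexity and then smoothness give
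\[
\psi(y_{t+1})+\gamma\psi'(y_{t+1})\le\psi(y_t+\zeta_t)\le\psi(y_t)+\psi'(y_t)\zeta_t+\zeta_t^2/2.
\]
We take expectations and sum over arms and rounds. At most one arm is pulled per round, so
\[
\gamma\sum_{t<LT}\sum_i\E\big[\psi'(y_t(i))\big]\le8\eps^2LT.
\]
Since $\psi'(y_t(i))=1-w_t(i)/\kappa_t$, this reads
\begin{equation}\label{eq:weights}
\frac1{nLT}\sum_{t<LT}\sum_i\E\Big[\frac{w_t(i)}{\kappa_t}\Big]\ge1-\frac{8\eps^2T}{n\log2}\ge\frac78.
\end{equation}

\paragraph{Step 3: Lower-bounding $\E[O]$.}
Fix a round $t$ of phase $\ell$. Let $E_i$ be the event that $Z_t\cap I_t=\{i\}$ and that $i$ is the only good arm of its group. These events are disjoint, and on $E_i$ the menu contains the good arm $i$.

We bound $\P(E_i)$ by adding $i$ to a configuration that does not contain it, as in the Mecke formula for point processes. Let $F_i$ be the event that
\[
i\in I_t,\qquad (Z_t\setminus\{i\})\cap I_t(i)=\emptyset,\qquad\text{and}\qquad|(Z_u\setminus\{i\})\cap I_u(i)|<b\ \text{ for all }u\le t.
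\]
Take a set $\theta$ with no arm in the group of $i$, and let $\theta'=\theta\cup\{i\}$. The games $\P_\theta$ and $\P_{\theta',\{i\}}$ have the same reward laws. They differ only in that the second counts $i$ as one more live arm. This changes no menu as long as the block of $i$ has fewer than $b$ other live arms. The two games can thus be coupled so that $F_i$ occurs in both or in neither, and so that their histories before round $t$ agree on $F_i$. By~\eqref{eq:change},
\[
\P_{\theta'}(E_i)\ge\P_{\theta'}\big(F_i\cap\{i\in Z_t\}\big)=\E_{\theta',\{i\}}[\ind_{F_i}w_t(i)]=\E_\theta[\ind_{F_i}w_t(i)].
\]

Now let $F_i'$ be the intersection of the following three events:
\begin{itemize}
\item the group of $i$ contains no good arm;
\item $Z_t\cap I_t(i)=\emptyset$;
\item $|Z_u\cap I_u(i)|<b$ for all $u\le t$.
\end{itemize}
The prior probability of $\theta'$ is $p/(1-p)$ times that of $\theta$. The event $\{i\in I_t\}$ has probability $2^\ell/G$ and is independent of $F_i'$ and $w_t(i)$. Summing over $\theta$ and using $\kappa_t\ge2^{-\ell-1}$, we get
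\[
\P(E_i)\ge p\,\frac{2^\ell}{G}\,\E[\ind_{F_i'}w_t(i)]\ge\frac1{16n}\,\E\Big[\ind_{F_i'}\frac{w_t(i)}{\kappa_t}\Big].
\]
The first event in the list fails with probability at most $Mp=1/8$, and the second with probability at most $1/8$ by~\eqref{eq:crowd}. Since $Z_u$ decreases, the third need only be checked at the start of each phase. It therefore fails with probability at most $L8^{-b}\le1/8$. As $w_t(i)/\kappa_t\le1$, Inequality~\eqref{eq:weights} yields
\begin{equation}\label{eq:O}
\E[O]\ge\frac1{16n}\sum_{t<LT}\sum_i\Big(\E\Big[\frac{w_t(i)}{\kappa_t}\Big]-\frac38\Big)\ge\frac{LT}{32}.
\end{equation}

\paragraph{Step 4: Upper-bounding $\E[O']$.}
A good arm $i$ can be pulled only while it is live, and then $\Lambda_t(i)\le1/U_i$. Its final log-likelihood ratio is thus at most $\log(1/U_i)+\log(1+2\eps)$, which has mean less than $2$. By Pinsker's inequality, each pull increases this log-likelihood ratio by at least $2\eps^2$ in conditional mean. Hence, given $\theta$, each good arm is pulled at most $1/\eps^2$ times in expectation, and
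\[
\E[O']\le pn/\eps^2=100pT\le13T\le LT/64.
\]
Together with~\eqref{eq:O}, this proves~\eqref{eq:goal}.

\paragraph{Step 5: From menus to initial states.}
Given $\theta$, a nonempty menu consists of all the groups of some block that have no good arm, plus at most $b$ further groups. There are fewer than $2G$ blocks in all phases together. So every menu that can be shown, including the empty one, belongs to a family $\mathcal M_\theta$ that depends only on $\theta$ and has size at most
\[
2G(G+1)^b\le\mathsf F:=2G^{2b+1}.
\]
We label these menus by a uniformly random injection from $\mathcal M_\theta$ into $\{1,\dots,\mathsf F\}$. Unused labels stand for the empty menu.

Let $d=\lceil\log_AS\rceil$ and $m=\lfloor S/(2G)\rfloor$. The MDP has two absorbing states, \emph{win} and \emph{lose}. The other states are reused from one step to the next, as follows. The last three items adapt the construction of \citet{dom21}.
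\begin{itemize}
\item Each label is an initial state. From it, a deterministic $A$-ary tree occupies steps $1,\dots,d$, with at most $G$ states per step. It leads, at the learner's choice, to the root state of any group in the menu, and nowhere else. Superfluous actions duplicate other actions. The tree is a fixed function of the label and the menu. The empty menu leads to \emph{lose}.
\item During steps $d+1,\dots,2d$, a deterministic tree leads from the root of each group to any of $m$ states reserved for that group.
\item During steps $2d+1,\dots,2d+H'$, action $1$ stays in the current state, except at the last of these steps, where it leads to \emph{lose}. Each of the other $m(A-1)H'=M$ triples of the group is an arm. It leads to \emph{win} with probability equal to the mean of that arm, and to \emph{lose} otherwise.
\item The reward is $1$ in state \emph{win} during the last $H'$ steps, and $0$ everywhere else.
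\end{itemize}
States that are unused at a given step lead to \emph{lose}. No step needs more than $\max\{\mathsf FG,Gm\}+2\le S$ states. By~\eqref{eq:assumption} we have $2d+2H'\le H$, so a winning pull earns exactly $H'$, whenever it occurs.

In each of the first $LT$ episodes, the adversary chooses the label of the menu that it would show in the menu game. In the remaining episodes, it chooses any fixed state.

The labels reveal nothing beyond the menus. Indeed, given the past, the label of a menu shown for the first time is uniform among the labels not yet seen. A player of the menu game can therefore simulate any MDP learner: it draws such a label for each new menu, generates the deterministic transitions itself, and pulls an arm whenever the MDP learner does. Thus~\eqref{eq:goal} applies to every MDP learner.

\paragraph{Conclusion of the proof.}
An episode whose menu contains a good arm has optimal value $H'(1/2+\eps)$. Its expected return is at most $H'/2$ unless a good arm is pulled, in which case it is optimal. Every other episode has nonnegative expected regret. Since $H'\ge H/6$ and $T\ge K/(2L)$, the regret averaged over our construction is at least
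\[
H'\eps\,\E[O-O']\ge\frac{H'L\sqrt{nT}}{640}\ge c\sqrt{H^3SAK\,L}.
\]
Some value of $\theta$, of the labelling, of $(U_i)$ and of $(I_t)$ gives at least this average. Fixing it yields one MDP and a deterministic adaptive rule, as required. \qed

\medskip
With a single group and a single menu, the same MDP simulates a Bernoulli bandit with $n\ge SAH/48$ arms from a fixed initial state. The bandit lower bound of order $\min\{\sqrt{nK},K\}$ of \citet{aue02} then gives~\eqref{eq:known}.

\section{Conclusion and Perspectives}\label{sec:conclusion}

The two usual conventions on initial states lead to different minimax rates. For oblivious initial states the rate is $\sqrt{H^3SAK}$, from $K=SAH\log^4(SAH)$ onwards. For adaptive ones it is larger by a factor $(\log S)^{1/2-o(1)}$.

Two gaps remain. First, our bounds for adaptive initial states differ by a factor $\sqrt{\log\log S}$. On the side of the lower bound, this factor comes from allowing $b\approx\log L$ live arms per menu, and we do not know which bound is closer to the truth. Second, we do not determine the rate up to constants when $SAH\le K\le SAH\log^4(SAH)$. Removing the second term of Theorem~\ref{th:upper} would require replacing both the union bound over schedules and the term $\iota/n$ in the bonus. Finally, MOSS-VI takes $K$ as a parameter and is tuned to the protocol, and it would be interesting to adapt to the protocol automatically.

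\appendix
\section{Some Technical Lemmas}\label{app}

\begin{lemma}\label{lem:variance}
Let $(M_h)_{1\le h\le H+1}$ be a submartingale or a supermartingale with values in $[0,1]$, for a filtration $(\mathcal F_h)$. Then $\E\sum_{h\le H}\Var(M_{h+1}\mid\mathcal F_h)\le1$.
\end{lemma}
\begin{proof}
Replacing $M_h$ by $1-M_h$ if necessary, we may assume that it is a submartingale. Then $\Var(M_{h+1}\mid\mathcal F_h)\le\E[M_{h+1}^2\mid\mathcal F_h]-M_h^2$, and the expectations telescope.
\end{proof}

\begin{lemma}\label{lem:phi}
The function $\Phi$ has the following properties.
\begin{enumerate}
\item[(i)] It is concave and nondecreasing, with $\Phi(m)\ge\sqrt m$ and $\Phi(2m)\le\sqrt2\,\Phi(m)$.
\item[(ii)] If $\sqrt m\le\sqrt{m_1}+\sqrt{m_2}$, then $\Phi(m)\le\Phi(m_1)+\sqrt{\iota m_2}$.
\item[(iii)] $\sum_{j\ge0}\Phi(2^{-j}m)\le\sqrt q\,\big(6.6\sqrt m+3.2\sqrt{K/N}\big)$.
\end{enumerate}
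\end{lemma}
\begin{proof}
Let $\alpha=K/N$. The function $m\mapsto m\log(e+\alpha/m)$ is the perspective of a concave function, hence concave. So $m\,g(m)$ and its square root are concave. A nonnegative concave function on $[0,\infty)$ is nondecreasing. The rest of (i) holds because $g$ is nonincreasing with values in $[1,\iota]$.

For (ii), let $m'=(\sqrt{m_1}+\sqrt{m_2})^2$. Then $\Phi(m)\le\Phi(m')=(\sqrt{m_1}+\sqrt{m_2})\sqrt{g(m')}$, and $g(m')\le g(m_1)\le\iota$.

For (iii), the inequality $\log(e+u)\le1+\sqrt u$ gives $\Phi(m)\le\sqrt q\,(\sqrt m+(\alpha m)^{1/4})$. Summing the two geometric series gives at most $\sqrt q\,(3.42\sqrt m+6.3(\alpha m)^{1/4})$. Finally, $(\alpha m)^{1/4}\le(\sqrt\alpha+\sqrt m)/2$.
\end{proof}

\begin{lemma}[Underestimation by the index]\label{lem:deviation}
Fix a triple $z$ and a function $f$ with values in $[0,1]$, and let $v=\Var_z(f)$. There exist an event $\cE_z$ and a random variable $\xi\ge0$, determined by $f$ and the table of $z$, such that
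\[
\P(\cE_z^c)\le4Je^{-\iota},\qquad \E[\xi^q]\le(10\sqrt q)^q,
\]
and such that on $\cE_z$, for all $n\in\cN$ and all functions $f'$ with $f\le f'\le1$,
\[
\Ind_{z,n}(f')\ge P_zf-\sqrt{N/K}\;v\xi.
\]
\end{lemma}
\begin{proof}
We omit the index $z$. If $v=0$, we can take $\xi=0$, so assume that $v>0$. Let $t_n$ be the smallest $t\ge0$ such that $n(Pf-\hP_nf)\le\sqrt{2nvt}+t/3$. Bernstein's inequality gives $\P(t_n>t)\le e^{-t}$.

The variable $(f-Pf)^2$ lies in $[0,1]$ and has mean $v$, so $Pe^{-(f-Pf)^2}\le e^{-v/2}$. By Markov's inequality, $n\hP_n(f-Pf)^2\ge nv/2-\iota$ except with probability $e^{-\iota}$. By Hoeffding's inequality, $n(\hP_nf-Pf)^2\le\iota/2$ except with probability $2e^{-\iota}$. Hence the event
\[
\cE_z=\big\{\,t_n\le\iota\ \text{ and }\ nv\le2n\hv_n(f)+3\iota\ \text{ for all }n\in\cN\,\big\}
\]
has the stated probability.

Since $0\le f'-f\le1$, we have $\hv_n(f'-f)\le\hP_n(f'-f)$. By Lemma~\ref{lem:phi}(ii),
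\[
2\Phi\big(n\hv_n(f)\big)-2\Phi\big(n\hv_n(f')\big)\le2\sqrt{\iota n\hP_n(f'-f)}\le n\hP_n(f'-f)+\iota.
\]
On $\cE_z$, Lemma~\ref{lem:phi} also gives $\Phi(nv)\le\sqrt2\,\Phi(n\hv_n(f))+\sqrt3\,\iota$. As $3-\sqrt6\ge1/3$ and $t_n\le\iota$,
\begin{align*}
n\Ind_n(f')&\ge n\hP_nf+2\Phi\big(n\hv_n(f)\big)+3\iota\\
&\ge n\hP_nf+\sqrt2\,\Phi(nv)+\iota/3
\ \ge\ nPf-\sqrt{nv}\,\Big(\sqrt{2t_n}-\sqrt{2g(nv)}\Big).
\end{align*}
The last bracket is nonpositive when $g(nv)=\iota$. The claimed inequality therefore holds with
\[
\xi=\max_{n\in\cN}\ x_n^{-1/2}\big(\sqrt{2t_n}-\sigma_n\big)_+,\qquad x_n=\frac{nvN}{K},\qquad\sigma_n=\sqrt{2q\log(e+1/x_n)}.
\]

It remains to bound the $q$-th moment of $\xi$. For $u\ge0$,
\[
\P\big(\sqrt{2t_n}-\sigma_n>u\big)\le e^{-\sigma_n^2/2}e^{-u^2/2}\le\min\{1,x_n\}^q\,e^{-u^2/2}.
\]
Moreover, $\int_0^\infty qu^{q-1}e^{-u^2/2}\,du=2^{q/2}\Gamma(q/2+1)\le(2q)^{q/2}$. The $x_n$ form a geometric sequence of ratio $2$, so
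\[
\E[\xi^q]\le(2q)^{q/2}\sum_{n\in\cN}\min\{x_n,1/x_n\}^{q/2}\le\frac{2\,(2q)^{q/2}}{1-2^{-1/2}}\le(10\sqrt q)^q.\qedhere
\]
\end{proof}

\end{document}
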